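# A Simple Rounding Algorithm for Requirement Cut on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *requirement cut* problem, an undirected graph with non-negative edge costs must be cut as cheaply as possible so that each of $g$ vertex groups $X_i$ meets at least $r_i$ components. Nagarajan and Ravi showed that a natural LP relaxation can be rounded within a factor of $O(\log n\cdot\log(gR))$, where $n$ is the number of vertices and $R=\max_i r_i$. Their proof embeds the LP metric into random trees and then rounds on a tree.

We give a short, self-contained proof that uses no tree embedding and no concentration inequality. The algorithm repeatedly cuts out a single random cluster of a Calinescu–Karloff–Rabani partition with a uniformly random radius. The analysis consists of two elementary lemmas. The same lemmas give a deterministic algorithm with this guarantee, and a randomized algorithm matching the $O(\log k\cdot\log(2g))$ bound of Gupta, Nagarajan and Ravi, where $k$ is the number of vertices in the groups.

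## 1 Introduction

Many graph partitioning problems are approximated by solving a linear program for a metric and then cutting along the boundaries of balls in that metric. This paper shows that the same recipe works directly for a problem that has so far been handled through trees.

An instance of **requirement cut** [10] consists of an $n$-vertex undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, groups $X_1,\dots,X_g\subseteq V$, and integer requirements $r_i\le |X_i|$. A set $F\subseteq E$ is feasible if every $X_i$ meets at least $r_i$ components of $G\setminus F$. We seek a feasible set of minimum cost. Multicut, multiway cut, Steiner multicut and Steiner $k$-cut are all special cases.

Groups with $r_i\le 1$ impose no constraint, so we assume throughout that $r_i\geq 2$. Vertices of $\bigcup_i X_i$ are called *terminals*. We write $k\le n$ for their number, $R=\max_i r_i$, and $H_k=1+\frac12+\dots+\frac1k$.

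**Rounding through trees:** Nagarajan and Ravi [10] introduced the problem and gave an $O(\log n\cdot\log(gR))$ rounding of an LP relaxation. They round on trees with a loss of $O(\log(gR))$, and reduce to trees by the embedding theorem of Fakcharoenphol, Rao and Talwar [3]. Gupta, Nagarajan and Ravi [4] improved the ratio to $O(\log k\cdot\log(2g))$ with a two-stage rounding on trees and a version of the embedding for terminals.

**Greedy covering:** A second algorithm in [10] is deterministic and also has ratio $O(\log n\cdot\log(gR))$. In each phase it approximates the Steiner ratio cut problem of Klein et al. [5], by solving another LP and applying a derandomized tree embedding.

**Other parameters:** Schwartz and Sharoni [11] round a configuration LP, with a ratio that grows linearly in the size of the largest group. Mallek and Simonov [9] give bounds in terms of the number of minimal Steiner trees, and for series-parallel graphs of small depth. These results do not imply the general bound of [10].

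To our knowledge, every earlier proof of the general bound relies on [3]. The table compares what the proofs use.

| **Proof** | **Ratio** | **Main ingredients** |
|---|---|---|
| LP rounding [10] | $O(\log n\cdot\log(gR))$ | tree embedding; Steiner tree bound; component count in forests; Chernoff bound |
| Greedy [10] | $O(\log n\cdot\log(gR))$ | derandomized tree embedding; ratio cut LP in every phase |
| LP rounding [4] | $O(\log k\cdot\log(2g))$ | tree embedding for terminals; two-stage rounding on trees |
| This paper, Theorem 1 | $O(\log k\cdot\log(gR))$ | one-level random partition; exchange property of minimum spanning trees |

### 1.1 Our Results and Paper Outline

Our main contribution is a simpler proof of the rounding theorem of [10], for all instances and for the same LP. We obtain the ratio $O(\log k\cdot\log(gR))$, which implies theirs since $k\le n$. The whole proof is in Sections 2.1 and 2.2. The only outside tool is the ellipsoid method, which solves the LP.

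The idea is as follows. Partition the terminals into clusters of diameter at most $\theta$, where $\theta$ is uniform in $[0,1)$. The LP constraint for $X_i$ implies that the expected number of clusters meeting $X_i$ is at least $r_i$. Cutting out all the clusters does not work, because this expectation may be due to rare small values of $\theta$. We therefore cut out just *one* random cluster, and then draw a fresh $\theta$. This turns the expected number of clusters into a probability of making progress.

The remaining sections are not needed for the main theorem. They recover the other polylogarithmic guarantees mentioned above:

- a randomized $O(\log k\cdot\log(2g))$ rounding (Section 2.3);
- a randomized $O(\log(gR))$ rounding when $G$ is a tree (Section 2.4);
- a deterministic $O(\log k\cdot\log(gR))$ rounding (Section 3).

We claim no improvement on the best known ratios, and several ingredients are borrowed. The random partition and the argument for Lemma 1 are due to Calinescu, Karloff and Rabani [1]. The embedding of [3] is built by nesting such partitions over all scales. Measuring a minimum spanning tree by counting components at every threshold is standard (see, e.g., [2]). Drawing one label and one threshold per step is reminiscent of Kleinberg and Tardos [6]. Tracking the expected total residual requirement follows [10], where it is credited to [8]. What we add is the single-cluster rounding and Lemma 2, which together replace both the embedding and the rounding on trees.

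## 2 LP based algorithm

We recall the relaxation in Section 2.1 and round it in Section 2.2. Two variants follow in Sections 2.3 and 2.4.

### 2.1 The linear relaxation

The LP of [10] has a variable $d(u,v)=d(v,u)$ for every pair of vertices, with $d(v,v)=0$. For a pair $e=(u,v)$ we also write $d_e$, and for a set $T$ of pairs we write $d(T)=\sum_{e\in T}d_e$. A spanning tree on $X_i$ may use any pairs of vertices of $X_i$, whether or not they are edges of $G$.

$$
(LP)\qquad
\begin{array}{lll}
\min & \sum_{e\in E}c_e d_e & \\
\text{s.t.} & d(T)\ge r_i-1 & \text{for all } i \text{ and all spanning trees } T \text{ on } X_i\\
& d(u,w)\le d(u,v)+d(v,w) & \text{for all } u,v,w\in V\\
& 0\le d(u,v)\le 1 & \text{for all } u,v\in V
\end{array}
$$

Given a feasible set $F$, put $d(u,v)=1$ if $u$ and $v$ lie in different components of $G\setminus F$, and $d(u,v)=0$ otherwise. This satisfies the constraints and costs at most $c(F)$, so $(LP)$ is a relaxation. The tree constraints can be separated by computing minimum spanning trees, so the ellipsoid method finds an optimal solution in polynomial time. From now on, $d$ is an optimal solution and $OPT^*$ is its value.

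### 2.2 LP rounding on general graphs

Fix an ordering of the terminals and a number $\theta\in[0,1)$. Assign each vertex $v$ to the first terminal $t$ with $d(t,v)\le\theta/2$, if there is one. The *cluster* $S_t$ is the (possibly empty) set of vertices assigned to $t$. The $k$ clusters are disjoint, they cover all terminals, and each has diameter at most $\theta$. Let $\partial S$ denote the set of edges of $G$ with exactly one end in $S$.

> **Algorithm.** Start with $F=\emptyset$ and perform the following *step* $k\lceil\ln(4gR)\rceil$ times.
>
> Choose an ordering of the terminals, a number $\theta\in[0,1)$ and a terminal $t$, uniformly and independently. Add $\partial S_t$ to $F$.

The values $2d(t,v)$ divide $[0,1)$ into at most $nk+1$ intervals, and the clusters depend on $\theta$ only through the interval containing it. So a step takes polynomial time.

#### 2.2.1 A single step

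We first bound the cost of a step, by the argument of [1].

**Lemma 1** *An edge $e$ lies on the boundary of some cluster with probability at most $2H_kd_e$. Consequently, a step has expected cost at most $4H_k\,OPT^*/k$.*

**Proof:** Let $e=(u,v)$, and put $a_s=\min\{d(s,u),d(s,v)\}$ for each terminal $s$. Suppose that $e$ lies on the boundary of a cluster, and let $s$ be the first terminal in the ordering with $a_s\le\theta/2$. Then $s$ is not within distance $\theta/2$ of both $u$ and $v$, since otherwise both would belong to $S_s$. Using the triangle inequality for (i), we get:

(i) $a_s\le\theta/2<a_s+d_e$;

(ii) $s$ precedes every other terminal $s'$ with $a_{s'}\le a_s$.

For a fixed $s$, event (i) depends only on $\theta$ and has probability at most $2d_e$. Event (ii) depends only on the ordering, and has probability at most $1/j$ if $a_s$ is the $j$-th smallest of the $k$ values. Summing over $s$ gives the bound $2H_kd_e$.

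An edge lies on the boundary of at most two of the $k$ clusters, so the step picks it with probability at most $\frac2k\cdot 2H_kd_e$. ■

Next we bound the progress of a step. The components of $G\setminus F$ partition a group into non-empty sets, which we call its *pieces*.

**Lemma 2** *Fix any set $F\subseteq E$ and any ordering of the terminals, and suppose that $X_i$ has $p$ pieces. With probability at least $(r_i-p)/k$ over $\theta$ and $t$, adding $\partial S_t$ to $F$ increases the number of pieces of $X_i$.*

**Proof:** Let $T$ be a minimum spanning tree on $X_i$ under $d$. Deleting the edges longer than $\theta$ breaks $T$ into some number $m(\theta)$ of subtrees. Each $e\in T$ is deleted with probability $d_e$, so

$$\int_0^1 m(\theta)\,d\theta\;=\;1+d(T)\;\ge\; r_i. \tag{1}$$

Two vertices in different subtrees are more than $\theta$ apart. Otherwise, exchanging this pair for a deleted edge on the path between them would shorten $T$. So no cluster meets two subtrees, and hence at least $m(\theta)$ clusters meet $X_i$.

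Since the clusters are disjoint, at most $p$ of them contain a whole piece of $X_i$. Every other cluster that meets $X_i$ contains some but not all of a piece, and removing its boundary splits that piece. The required probability is therefore at least

$$\frac1k\int_0^1\max\{0,\,m(\theta)-p\}\,d\theta, \tag{2}$$

which is at least $(r_i-p)/k$ by (1). ■

#### 2.2.2 Bounding the number of steps

If $X_i$ currently has $p_i$ pieces, its *residual requirement* is $s_i=\max\{0,r_i-p_i\}$. Let $\phi=\sum_i s_i$. Initially $\phi\le gR$, and $F$ is feasible exactly when $\phi=0$.

No $s_i$ ever increases. By Lemma 2, a step decreases $s_i$ by at least one with probability at least $s_i/k$. So each step multiplies $E[\phi]$ by at most $1-1/k$, and at the end

$$\Pr[F\text{ is infeasible}]\;\le\; E[\phi]\;\le\; gR\,(1-1/k)^{k\lceil\ln(4gR)\rceil}\;\le\;\tfrac14 .$$

By Lemma 1, $E[c(F)]\le 4H_k\lceil\ln(4gR)\rceil\,OPT^*$. By Markov's inequality, $c(F)$ exceeds four times this bound with probability at most $\frac14$. This proves the main theorem.

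**Theorem 1** *For every instance of requirement cut, the algorithm runs in polynomial time and, with probability at least $\frac12$, returns a feasible solution of cost at most $16H_k\lceil\ln(4gR)\rceil\,OPT^*$. In particular, both the approximation ratio and the integrality gap of $(LP)$ are $O(\log n\cdot\log(gR))$.*

Feasibility and cost are easy to check, so independent repetition makes the failure probability exponentially small.

### 2.3 Removing the dependence on $R$

As in [4], a preliminary stage removes the dependence on the requirements. Choose a random ordering and a uniform $\theta\in[0,\frac12)$, and start with $F=\bigcup_t\partial S_t$ instead of $F=\emptyset$. Restricting $\theta$ in this way conditions on an event of probability $\frac12$. So by Lemma 1, this stage has expected cost at most $4H_k\,OPT^*$. Then perform $4k\lceil\log_2(4g)\rceil$ ordinary steps.

Fix the outcome of the preliminary stage, and consider a group $X_i$ that is left with $p_0<r_i$ pieces. Let $m$ be as in the proof of Lemma 2. At least $m(\theta)$ clusters met $X_i$ and $m$ is non-increasing, so $p_0\ge m(\frac12)$. By (1), it follows that $\int_0^{1/2}m(\theta)\,d\theta\ge r_i-p_0/2$. As long as $X_i$ has $p<r_i$ pieces, (2) shows that a step increases $p$ with probability at least

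$$\frac1k\int_0^{1/2}\bigl(m(\theta)-p\bigr)\,d\theta\;\ge\;\frac1k\Bigl(r_i-\frac{p_0}2-\frac p2\Bigr)\;\ge\;\frac{r_i-p_0}{2k}.$$

At most $r_i-p_0$ increases are needed. Hence, from any later state, the expected number of further steps until $X_i$ is satisfied is at most $2k$. By Markov's inequality, each block of $4k$ steps leaves $X_i$ unsatisfied with probability at most $\frac12$, whatever happened before it.

There are $\lceil\log_2(4g)\rceil$ blocks, so by a union bound some group remains unsatisfied with probability at most $\frac14$. The total expected cost is at most $4H_k(1+4\lceil\log_2(4g)\rceil)\,OPT^*$. Applying Markov's inequality to the cost gives the bound of [4].

**Theorem 2** *A polynomial time randomized algorithm finds, with probability at least $\frac12$, a feasible solution of cost $O(\log k\cdot\log(2g))\cdot OPT^*$.*

### 2.4 LP rounding on trees

When $G$ is a tree, single edges can play the role of clusters. A step now chooses a uniformly random edge $e\in E$ and adds it to $F$ with probability $d_e$. Its expected cost is $OPT^*/(n-1)$.

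Suppose that $X_i$ has $p$ pieces. The minimal subtrees of $G$ spanning the pieces lie in different components of $G\setminus F$. Let $A$ be the set of their edges. Removing any edge of $A$ splits a piece.

Walking around each subtree and shortcutting gives spanning trees on the pieces, of total length at most $2d(A)$. Adding $p-1$ pairs, each of length at most one, joins them into a spanning tree on $X_i$. Thus $2d(A)+p-1\ge r_i-1$, and a step splits a piece with probability at least

$$\frac{d(A)}{n-1}\;\ge\;\frac{r_i-p}{2(n-1)}.$$

The argument of Section 2.2.2 now applies with $2(n-1)\lceil\ln(4gR)\rceil$ steps, and gives the bound of [10] for trees.

**Theorem 3** *If $G$ is a tree, a polynomial time randomized algorithm finds, with probability at least $\frac12$, a feasible solution of cost at most $8\lceil\ln(4gR)\rceil\,OPT^*$.*

## 3 Greedy algorithm

Lemma 2 holds for every ordering. We can therefore derandomize Theorem 1 by fixing one good ordering and then choosing clusters greedily.

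**Choosing the ordering.** Let $W$ be the cost of $\bigcup_t\partial S_t$, averaged over $\theta$. By Lemma 1, a random ordering has $E[W]\le 2H_k\,OPT^*$. We find an ordering with $W\le 2H_k\,OPT^*$ by the method of conditional expectations, fixing one position at a time.

To compute these expectations, fix a prefix of the ordering, an edge $(u,v)$ and one of the intervals for $\theta$. Let $B_u$ and $B_v$ be the sets of terminals within distance $\theta/2$ of $u$ and $v$. The edge lies on the boundary of a cluster exactly when $B_u\cup B_v$ is non-empty and its first member belongs to $B_u\triangle B_v$. This event is already decided if $B_u\cup B_v$ is empty or meets the prefix. Otherwise its probability is $|B_u\triangle B_v|/|B_u\cup B_v|$. Summing over edges and intervals, weighted by cost and length, takes polynomial time.

**Choosing the clusters.** With the ordering fixed, at most $k(nk+1)$ sets $S$ occur as clusters. Let $\Delta(S)$ be the decrease in $\phi$ caused by adding $\partial S$ to the current $F$. Starting from $F=\emptyset$, and while $\phi>0$, we add the boundary of a cluster that minimizes $c(\partial S)/\Delta(S)$ among those with $\Delta(S)>0$.

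For random $\theta$ and $t$, we have $E[c(\partial S_t)]\le 2W/k\le 4H_k\,OPT^*/k$, and Lemma 2 gives $E[\Delta(S_t)]\ge\phi/k$. So some cluster has $\Delta(S)>0$ and ratio at most $4H_k\,OPT^*/\phi$. A greedy step that lowers $\phi$ by $\Delta$ therefore costs at most

$$4H_k\,OPT^*\cdot\frac{\Delta}{\phi}\;\le\;4H_k\,OPT^*\,(H_\phi-H_{\phi-\Delta}),$$

where $H_0=0$. There are at most $gR$ steps, and these bounds telescope as in the usual analysis for set cover.

**Theorem 4** *A deterministic polynomial time algorithm finds a feasible solution of cost at most $4H_kH_{gR}\,OPT^*=O(\log n\cdot\log(gR))\cdot OPT^*$.*

Unlike the greedy algorithm of [10], this one solves only a single linear program.

## 4 Conclusions

The two logarithms in Theorem 1 have separate sources: the harmonic sum in Lemma 1, and the number of steps needed to serve every group. The proof of Lemma 2 uses only that the clusters are disjoint, cover the terminals and have diameter at most $\theta$. Any cheaper distribution over such partitions would therefore improve the ratio directly. To our knowledge, it remains open whether requirement cut on general graphs admits a single-logarithmic approximation by some other method (see [9]). The problem contains set cover even on stars [10], so a factor of $\Omega(\log g)$ cannot be avoided under standard complexity assumptions [7].
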